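# The critical number of particles for filtering a chaotic flow

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

**1)** Consider an $\mathbb R^d$-valued signal without dynamical noise, observed at integer times:

$$dX_t=a(X_t)\,dt,\quad \mathcal L(X_0)=\mu,\qquad Y_k=h(X_k)+\sigma\zeta_k,\quad k=0,1,\dots \tag{1.1}$$

Here $\sigma>0$, and the $\zeta_k$ are i.i.d. standard Gaussian vectors of $\mathbb R^q$, independent of $X_0$. We write $\phi_t$ for the flow, $T=\phi_1$, and $\pi_k$ for the conditional law of $X_k$ given $Y_0,\dots,Y_k$.

Del Moral, Jacod and Protter [10] approximate the filter of a discretely observed diffusion with $n$ particles, which are alternately moved and resampled. In their Section 6-1 they note that this breaks down for a signal such as (1.1), and they suggest moving the particles according to

$$dX^\varepsilon_t=a(X^\varepsilon_t)\,dt+\varepsilon\,dW_t \tag{1.2}$$

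with a small $\varepsilon$. They do not analyse this device. Its bias calls for a small $\varepsilon$, but copies of a particle then separate slowly, and more particles are needed.

This paper determines how many. The answer is a power of $1/\varepsilon$. Its exponent never exceeds the number of positive Lyapunov exponents, and we compute it exactly when there is only one, as for the Lorenz equations.

Let $g_k(x)$ be the likelihood of $Y_k$ when $X_k=x$. The algorithm has a third parameter $\eta\in[0,1)$.

- **Step 0:** Draw $n$ independent particles $\xi_0^i$ with law $\mu$. A particle drawn from $\mu$ is called *fresh*.
- **Notation:** After Step $k$, put $\Psi_k^-=\frac1n\sum_i\delta_{\xi_k^i}$ and $\Psi_kf=\Psi_k^-(g_kf)/\Psi_k^-g_k$.
- **Step $k\ge1$:** Independently for each $i$, select a parent according to $\Psi_{k-1}$. With probability $1-\eta$, obtain $\xi_k^i$ by running (1.2) from the parent for one unit of time. With probability $\eta$, let $\xi_k^i$ be fresh.

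The choice $\eta=0$ is the proposal of [10], with exact transitions in place of the Euler scheme. The error is

$$e_k=E\,\mathsf d(\Psi_k,\pi_k),\qquad \mathsf d(\nu,\nu')=\sup\{|\nu f-\nu'f|:\ \|f\|_\infty+\mathrm{Lip}(f)\le1\},$$

where the expectation is over both the observations and the simulation.

**2)** The following three assumptions hold throughout.

**(E)** The function $a$ is $C^2$ and $\langle x,a(x)\rangle\le c_1-c_2|x|^2$ for some $c_1,c_2>0$. The law $\mu$ is invariant and ergodic for $T$.

**(A)** The function $h$ is bounded and Lipschitz.

**(O)** There is a Borel set $O$ with $\mu(O)=1$ such that, for $x\in O$, no other point of $\mathbb R^d$ produces the same sequence $(h(T^jx))_{j\ge0}$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the Lyapunov exponents of $\mu$, let $d_u$ be the number of positive ones, and let $\Lambda$ be the sum of these. The positive results also use Pesin's formula, which characterizes the Sinai–Ruelle–Bowen measures [17]:

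**(P)** The Kolmogorov–Sinai entropy $\mathrm{ent}(\mu)$ of $T$ equals $\Lambda$.

We assume no uniform hyperbolicity, no mixing and no stability of the filter. Zero exponents are allowed.

Let $I$ be the mutual information per unit of time between the signal and the observations. We shall see that $0\le I\le\Lambda$. Define

$$D^-=\min\sum_{i=1}^{d_u}x_i,\qquad D^+=\max\sum_{i=1}^{d_u}x_i,\qquad\text{over } x\in[0,1]^{d_u}\text{ with }\sum_i x_i\lambda_i=I. \tag{1.3}$$

Put $\ell=\log(1/\varepsilon)$ and let $\varepsilon\to0$. We prove the following.

**Enough particles (Theorem 4.1).** Assume (P) and $n\ge\varepsilon^{-\gamma}$ with $\gamma>D^+$. For $\eta=0$, the average error over $[0,K\ell]$ tends to $0$ for every $K$. For $\eta=\varepsilon^\beta$ with $0<\beta<\gamma-D^+$, the filter is accurate on the infinite horizon:

$$\sup_{N\ge\ell}\frac1N\sum_{k<N}e_k\to0,\qquad \lim_{k\to\infty}e_k\to0 .$$

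**Too few particles (Theorem 5.1).** Assume $n\le\varepsilon^{-\gamma}$ with $\gamma<D^-$, and $0\le\eta\le\varepsilon^\beta$ for some $\beta>0$. There are $t,c>0$ such that the average error exceeds $c$ on every interval of $\lceil t\ell\rceil$ steps.

Three consequences follow from (1.3) and Proposition 2.2.

(i) If the positive exponents all equal $\lambda$, then $D^-=D^+=I/\lambda>0$. The transition is then sharp and takes place at

$$n=\varepsilon^{-I/\lambda+o(1)}. \tag{1.4}$$

This covers every three-dimensional flow of positive entropy which satisfies our assumptions, because such a flow has one zero and one negative exponent. In particular it covers the classical Lorenz equations, with any $h$ satisfying (A) and (O). Indeed they are dissipative after a shift of the origin, and their physical measure satisfies (P) [2, Corollary 4] and is mixing [1].

(ii) Since $D^+\le d_u$, any $\gamma>d_u$ suffices, whatever $d$, $q$, $h$ and $\sigma$ are. Stable and neutral directions do not contribute to the exponent.

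(iii) Under (P), both $D^-$ and $D^+$ tend to $d_u$ as $\sigma\to0$. For each such flow, $d_u$ is therefore the exact critical exponent if one asks for all observation noise levels at once.

The reason for (1.4) is that a perturbation of size $\varepsilon$ takes a time $\ell/\lambda$ to become visible. During that time the observations choose among $e^{I\ell/\lambda}$ alternatives, and the cloud must contain these in advance.

**3)** Time-uniform results for particle filters go back to Del Moral and Guionnet [9]; see van Handel [15] and Del Moral and Gerber [8] for weaker hypotheses. They rely on the randomness of the signal. For deterministic uniformly hyperbolic signals, Oljača, Kuna and Bröcker [19] prove stability of the exact filter. Carrassi et al. [5] give numerical evidence that the number of particles is governed by the unstable and neutral directions. We have found no published result which identifies the exponent. Artificial noise appears already in Gordon, Salmond and Smith [12], and the addition of random particles is common in robotics [22].

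The proofs borrow several ideas. That a sample size is the exponential of an information is the theme of Han and Verdú [13] and of Chatterjee and Diaconis [6]. Bounds for particle methods in terms of the likelihood of future data appear in [18] and [11]. The control of filtering errors through relative entropy and observability follows [7] and [14]. Our covering lemma is that of Ruelle [20], with exponentially varying radii as in Thieullen [21]. Kifer [16] relates entropy to small random perturbations, and the form of (1.3) recalls the Ledrappier–Young formula [17].

**4)** Section 2 contains preliminaries. Section 3 bounds the information which the observations carry about the signal at resolution $\varepsilon$, and is the core of the argument. Sections 4 and 5 prove the two theorems. Section 6 discusses their use and their limits.

## 2 Preliminaries

We fix $\beta>0$ and always suppose that $0\le\eta\le\varepsilon^\beta$ and that $\varepsilon$ is small. The positive constants $C,c$ do not depend on $\varepsilon$, $n$, $\eta$ or time. The symbols $o(\cdot)$ refer to $\varepsilon\to0$, and are uniform in $n$, in $\eta$ and in the position of the time interval considered.

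Except in Proposition 2.2 we take $\sigma=1$, by rescaling $h$. Densities of observations are taken with respect to the standard Gaussian law. Thus $g_k=g(\cdot,Y_k)$ with $g(x,y)=\exp(\langle h(x),y\rangle-|h(x)|^2/2)$, and

$$|\log g(x,y)|\le C(1+|y|),\qquad |\log g(x,y)-\log g(x',y)|\le C(1+|y|)\,|x-x'|. \tag{2.1}$$

**2-1) Confinement.** Choose $r_0$ with $c_2r_0^2\ge2c_1+d+1$, and let $B$ be the closed ball of radius $r_0+1$ about the origin. The flow preserves $B$, and $T$ maps $B$ into its interior. The support $S$ of $\mu$ lies in $\{|x|\le r_0\}$. The first two derivatives of $T^m$ are bounded on $B$ by $e^{Cm}$.

Let $Q^\varepsilon$ be the unit-time kernel of (1.2), and $Q=(1-\eta)Q^\varepsilon+\eta\mu$. A diffusion step is *quiet* if its Brownian increments stay below $\ell$ in norm. This fails with probability at most $Ce^{-c\ell^2}$. By Gronwall's lemma, a quiet step from $x\in B$ ends in $B$, within $C\varepsilon\ell$ of $Tx$.

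The generator of (1.2), applied to $V(x)=\exp((|x|^2-r_0^2)/\varepsilon)$, gives

$$\varepsilon^{-1}V\,\big(2\langle x,a(x)\rangle+d\varepsilon^2+2\varepsilon|x|^2\big)\le\varepsilon^{-1}(C-V).$$

Hence $QV\le e^{-1/\varepsilon}V+C$. By (2.1) we have $E\Psi_kV\le C\,E\Psi_k^-V$, so $E\Psi^-_{k+1}V\le Ce^{-1/\varepsilon}E\Psi_k^-V+C$. It follows that

$$\sup_kE\,\Psi_k^-(B^c)\le Ce^{-1/\varepsilon}. \tag{2.2}$$

**2-2) The error and the likelihood.** Since $T$ is a homeomorphism of $S$, we may extend $(X_k,Y_k)$ to a stationary ergodic process indexed by $\mathbb Z$. Let $\pi_k^-$ be the law of $X_k$ given $Y_0,\dots,Y_{k-1}$. Let $p_k^\infty$ be the conditional density of $Y_k$ given $(Y_j)_{-\infty<j<k}$, evaluated at $Y_k$, and put $s=E\log p_0^\infty$. Martingale convergence, (2.1) and the positivity of relative entropy give

$$E\,|\log\pi_k^-g_k-\log p_k^\infty|\to0\quad(k\to\infty),\qquad E\log\pi_k^-g_k\le s. \tag{2.3}$$

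The mutual information between $X_0$ and $(Y_0,\dots,Y_{N-1})$ is therefore $NI+o(N)$, with

$$I=E\log g(X_0,Y_0)-s=\tfrac12\mu(|h|^2)-s. \tag{2.4}$$

Define the *regret* by $R_k=E\log(\pi_k^-g_k/\Psi_k^-g_k)$. Let $P_\nu^l$ be the law of $(h(x_j)+\zeta_j)_{0\le j<l}$ when $(x_j)$ is a $Q$-chain with initial law $\nu$. Let $\bar P^l_\nu$ be the same law for the deterministic dynamics.

Given all observations and the particles up to time $k$, the mean of $\prod_{j=k}^{k+l-1}\Psi_j^-g_j$ is the density of $P^l_{\Psi_k^-}$ at $(Y_k,\dots,Y_{k+l-1})$. This is the usual unbiasedness property, obtained by successive conditioning. Jensen's inequality yields

$$\sum_{j=k}^{k+l-1}R_j\ \ge\ E\,\mathrm{KL}\big(\bar P^l_{\pi_k^-}\,\big\|\,P^l_{\Psi_k^-}\big)\ \ge\ 0. \tag{2.5}$$

For a bounded Lipschitz $F$ on $(\mathbb R^q)^l$, put $\bar F(x)=\bar P^l_{\delta_x}F$. This function is bounded and continuous. Fix a countable family $\mathcal F$ of such $F$, with all values of $l$, which determines probability laws. Then

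$$\nu(O)=1\ \text{ and }\ \nu\bar F=\nu'\bar F\ \ \forall F\in\mathcal F\quad\Longrightarrow\quad\nu=\nu'. \tag{2.6}$$

Indeed, Gaussian convolution is injective, so $\nu$ and $\nu'$ have the same image under $x\mapsto(h(T^jx))_{j\ge0}$. By (O) they agree on the compact subsets of $O$, and so they are equal.

**Lemma 2.1** *(a) We have $R_k\le C\sqrt{e_k}$.*

*(b) For each $\delta>0$ there are $l$ and $C_\delta$ such that, for all small $\varepsilon$ and all $n,k$,*

$$e_k\le\delta+C_\delta\sum_{j=k}^{k+l-1}R_j .$$

**Proof.** (a) We have $\pi_k^-g_k/\Psi_k^-g_k=\Psi_k(1/g_k)/\pi_k(1/g_k)$. By (2.1), the logarithm of this ratio is at most $e^{C(1+|Y_k|)}\mathsf d(\Psi_k,\pi_k)$. Apply the Cauchy–Schwarz inequality and $\mathsf d\le2$.

(b) Otherwise there are parameters $\varepsilon_i\to0$, $\eta_i$, $n_i$ and times $k_i$ with $e_{k_i}>\delta$ and $\sum_{j<i}R_{k_i+j}\to0$. By (2.2), a subsequence of $(\pi^-_{k_i},\Psi^-_{k_i})$ converges in law to a pair $(\nu,\nu')$ of random probability measures. Since $E\nu=\mu$, we have $\nu(O)=1$ a.s.

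For $F\in\mathcal F$, the function $x\mapsto P^l_{\delta_x}F$ converges to $\bar F$ uniformly on $B$. Hence (2.5) and Pinsker's inequality give $\nu\bar F=\nu'\bar F$ a.s. By (2.6), $\mathsf d(\Psi^-_{k_i},\pi^-_{k_i})\to0$ in probability. But $\mathsf d(\Psi_k,\pi_k)\le e^{C(1+|Y_k|)}\mathsf d(\Psi_k^-,\pi_k^-)$, so $e_{k_i}\to0$, a contradiction. $\square$

**2-3) The information rate.** Ruelle's inequality [20] states that $\mathrm{ent}(\mu)\le\Lambda$.

**Proposition 2.2** *We have $I\le\mathrm{ent}(\mu)$, and $I\to\mathrm{ent}(\mu)$ as $\sigma\to0$. If $\mathrm{ent}(\mu)>0$, then $I>0$.*

**Proof.** Let $\mathcal Q$ be a finite partition of $S$ with diameter $r$, and let $\mathrm{ent}(T,\mathcal Q)$ be its entropy rate. Given the atoms of $X_0,\dots,X_{N-1}$, the information between the signal and $N$ observations is at most $CNr^2/\sigma^2$. Thus $I\le\mathrm{ent}(\mu)+Cr^2/\sigma^2$, and we let $r\to0$.

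Conversely, suppose that the atom of $X_0$ can be guessed from finitely many $Y_j$ with error probability $\delta$. Fano's inequality gives $I\ge\mathrm{ent}(T,\mathcal Q)-o_\delta(1)$, where $o_\delta(1)$ tends to $0$ with $\delta$.

By (O), $X_0$ is a measurable function of $(h(X_j))_{j\ge0}$. So $\delta$ can be made arbitrarily small as $\sigma\to0$, which proves the second claim.

Finally, $lI$ is the information between $X_0$ and $(Y_0,\dots,Y_{l-1})$ given $(Y_j)_{j<0}$. If $I=0$, all the $h(X_j)$ with $j\ge0$, and hence $X_0$, are measurable functions of $(Y_j)_{j<0}$. Again $\delta$ is arbitrarily small, and $\mathrm{ent}(\mu)=0$. $\square$

For $\theta\ge0$ put $\Lambda(\theta)=\sum_i(\lambda_i-\theta)^+$. Linear programming duality turns (1.3) into

$$D^-=\sup_{t>0}\ t\,\big(I-\Lambda(1/t)\big),\qquad D^+=\inf_{t>0}\ \big\{d_u+t\,\big(I-\Lambda+\Lambda(1/t)\big)\big\}. \tag{2.7}$$

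**2-4) Two estimates over a block of $m$ steps.** Let $\alpha_i(m,z)$ be the singular values of $DT^m(z)$, and put

$$\Phi_{m,\theta}(z)=\sum_i\log^+\big(e^{-\theta m}\alpha_i(m,z)\big).$$

We use the Oseledets theorem and its tempered estimates in the following form; see [3]. First,

$$\Phi_{m,\theta}/m\to\Lambda(\theta)\quad\text{in }L^1(\mu). \tag{2.8}$$

Second, there are complementary invariant projections $\Pi^u(z)$ and $\Pi^{cs}(z)$, onto the directions with positive and with nonpositive exponents. Let $M_N(z)$ be the maximum, over $0\le i\le j\le N$, of the norms of

$$DT^{j-i}(T^iz)\,\Pi^{cs}(T^iz)\qquad\text{and}\qquad DT^{i-j}(T^jz)\,\Pi^u(T^jz).$$

Then

$$N^{-1}\log M_N\to0\quad\mu\text{-a.e.} \tag{2.9}$$

An *$r$-cell* is a dyadic cube with side in $(r/2,r]$. We write $[x]_r$ for the $r$-cell containing $x$.

**Lemma 2.3** *There is $C_0\ge1$ with the following property. For all $m\ge1$, $\theta\ge0$ and $r\le e^{-C_0m}$, there is a transition probability $\kappa$ from $r$-cells to $re^{\theta m}$-cells such that*

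$$z\in B,\quad|z'-T^mz|\le r\quad\Longrightarrow\quad-\log\kappa\big([z]_r,[z']_{re^{\theta m}}\big)\le\Phi_{m,\theta}(z)+\log C_0 .$$

**Proof.** Let $A$ be an $r$-cell and $z\in A\cap B$. By Taylor's formula, the $r$-neighbourhood of $T^m(A\cap B)$ lies in a box with sides $Cr\max(1,\alpha_i(m,z))$. It therefore meets at most $C_0e^{\Phi_{m,\theta}(z)}$ cells of size $re^{\theta m}$. Let $\kappa(A,\cdot)$ be uniform on the cells which this neighbourhood meets. $\square$

**Lemma 2.4** *Let $m=\lceil\sqrt\ell\,\rceil$. There is a function $J$ on $S$, with $0\le J\le Cm$ and $\mu((J/m-\Lambda)^+)\to0$, such that the following holds. Let $z\in S$, and let $(x_i)$ be a $Q$-chain started at $x_0\in[z]_\varepsilon$. With probability at least $e^{-J(z)}$, its first $m$ steps are diffusion steps and*

$$\max_{i\le m}|x_i-T^iz|\le\sqrt\varepsilon,\qquad x_m\in[T^mz]_\varepsilon. \tag{2.10}$$

**Proof.** 1) Put

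$$\Gamma_m(z)=\int_0^mD\phi_{m-t}(\phi_tz)\,D\phi_{m-t}(\phi_tz)^*\,dt .$$

The first and last units of time in this integral give $\Gamma_m\ge c\,(\mathrm{Id}+DT^m(DT^m)^*)$. Also $\det\Gamma_m\le e^{Cm}$.

Run (1.2) from $x_0$. If the $m$ steps are quiet, Gronwall's lemma gives $|x_i-T^iz|\le\varepsilon\ell e^{Cm}\le\sqrt\varepsilon$. Comparison with the linearized equation then gives

$$x_m=T^mz+\varepsilon Z+O(\varepsilon^2\ell^2e^{Cm}),$$

where $Z$ is Gaussian with mean $DT^m(z)(x_0-z)/\varepsilon$ and covariance $\Gamma_m(z)$. The remainder is $o(\varepsilon)$.

By the lower bound on $\Gamma_m$, the density of $Z$ is at least $c(\det\Gamma_m)^{-1/2}$ on the ball of radius $\sqrt d$. So, with probability at least $c(\det\Gamma_m)^{-1/2}$, the point $T^mz+\varepsilon Z$ falls in the cube concentric with $[T^mz]_\varepsilon$ and of half its side. The probability of a step which is not quiet is negligible in comparison, and $(1-\eta)^m\ge1/2$. We may thus take $J=\frac12\log\det\Gamma_m+C$.

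2) Put $A_j=DT^j(T^{-j}z)$. Then $\Gamma_m(T^{-m}z)\le C\sum_{j=0}^mA_jA_j^*$. The matrices $A_j^*$ form a cocycle over $T^{-1}$ with exponents $\lambda_i$. For a.e. $z$ there is therefore an orthonormal basis $(v_i)$ with $j^{-1}\log|A_j^*v_i|\to\lambda_i$. Hadamard's inequality in this basis gives

$$\limsup_m\frac1{2m}\log\det\Gamma_m(T^{-m}z)\le\Lambda .$$

Bounded convergence and the invariance of $\mu$ complete the proof. $\square$

## 3 The information at resolution $\varepsilon$

In this section we assume (P). Fix $K\ge1$, let $m=\lceil\sqrt\ell\,\rceil$, and let $N$ be the smallest multiple of $m$ with $N\ge K\ell$. The multiples of $m$ in $[0,N]$ are called *grid times*. Put $Y=(Y_0,\dots,Y_{N-1})$. For a grid time $k$, define the word

$$\omega_k=\big([X_j]_\varepsilon:\ j\le k,\ j\text{ a grid time}\big).$$

For families of random variables indexed by one or two times in $[0,N]$, we write $A\preceq A'$ if $\ell^{-1}\max(A-A')^+\to0$ in probability. We write $A\approx A'$ if this holds in both directions.

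The symbol $p(U|V)$ denotes a conditional probability (for words) or density (for observations), evaluated at the realized values. The information density is

$$i(U;V|V')=\log p(U|V,V')-\log p(U|V').$$

It is symmetric in $U,V$ and satisfies the chain rule.

For any other kernel $p'$ of mass at most one, the ratio $p'(U|V)/p(U|V)$ has mean at most $1$ (Barron's lemma [4]). Markov's inequality and a union bound over $O(\ell^2)$ indices give

$$\log p'(U|V)\preceq\log p(U|V). \tag{3.1}$$

In particular $\log p(U|V)\preceq\log p(U|V,V')$. So an information density increases, in the sense of $\preceq$, when either of its first two arguments is enlarged.

The ergodic theorem, (2.3) and (2.4) give, for $k\le N$,

$$\sum_{j<k}\log g(X_j,Y_j)\approx(s+I)k,\qquad\log p(Y_0,\dots,Y_{k-1})\approx\sum_{j<k}\log p_j^\infty\approx sk. \tag{3.2}$$

By (2.8) and stationarity, for each fixed $\theta$,

$$E\sum_{j\text{ grid}}\big|\Phi_{m,\theta}(X_j)+\log C_0-m\Lambda(\theta)\big|=o(\ell). \tag{3.3}$$

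The next lemma is the only place where (P) enters the proof of Theorem 4.1.

**Lemma 3.1** *For grid times $k\le j$, we have $-\log p(\omega_j|\omega_k)\approx\Lambda(j-k)$.*

**Proof.** Take for $p'$ the Markov chain on $\varepsilon$-cells given by Lemma 2.3 with $\theta=0$. Then (3.1) and (3.3) give the relation $\preceq$. Since $E\log^+(p'/p)\le1$, they also give

$$E\big(-\log p(\omega_N|\omega_0)-\Lambda N\big)^+=o(\ell). \tag{3.4}$$

Let $\mathcal P$ be the partition into $\varepsilon$-cells, and $\mathcal Q$ a fixed finite partition with $\mu$-null boundaries. With $H$ denoting Shannon entropy,

$$H(\omega_N|\omega_0)\ge\frac Nm\,\mathrm{ent}(T^m,\mathcal P)\ge\frac Nm\Big(m\,\mathrm{ent}(T,\mathcal Q)-\sum_{i<m}H(T^{-i}\mathcal Q\,|\,\mathcal P)\Big).$$

The cell of $X_0$ locates $X_i$ within $\varepsilon e^{Cm}=o(1)$ for $i<m$. By Fano's inequality, the terms of the last sum tend to $0$ uniformly. By (P), we can choose $\mathcal Q$ with $\mathrm{ent}(T,\mathcal Q)$ arbitrarily close to $\Lambda$. Hence $H(\omega_N|\omega_0)\ge\Lambda N-o(\ell)$.

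Together with (3.4), this shows that $-\log p(\omega_N|\omega_0)\approx\Lambda N$. Subtracting the upper bounds for the intervals $[0,k]$ and $[j,N]$ gives the lower bound for $[k,j]$. $\square$

By (2.9), we can choose a number $M\ge\exp(\ell^{2/3})$ with $\log M=o(\ell)$ and $\mu(M_N>M)\to0$. Put $\rho=M^{-2}$. The next lemma shows that a fine past and a coarse future leave only the unstable coordinates undetermined.

**Lemma 3.2** *For each grid time $k$, let $v$ be the sequence of cells $[X_j]_{r_j}$ at the grid times $j>k$, where the $r_j\le\rho$ are deterministic. Then*

$$-\log p(\omega_N|\omega_k,v)\preceq d_u\ell .$$

**Proof.** Fix a value of $(\omega_k,v)$ which is taken at some $z\in S$ with $M_N(z)\le M$. Let $\Sigma$ be the set of points of $S$ which give this value. By (3.1), it suffices to show that $\omega_N$ takes at most $e^{d_u\ell+o(\ell)}$ values on $\Sigma$.

At all times in $[k,N]$, the orbits of points of $\Sigma$ lie within $\rho e^{Cm}$ of the orbit of $z$. For $z',z''\in\Sigma$, the differences $\Delta_j=T^jz'-T^jz''$ thus satisfy

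$$\Delta_{j+1}=DT(T^jz)\Delta_j+w_j,\qquad|w_j|\le C\rho e^{Cm}|\Delta_j| .$$

Solve for the $\Pi^{cs}$-component forwards from time $k$, and for the $\Pi^u$-component backwards from time $N$. The definition of $M_N(z)$ gives

$$\max_{k\le j\le N}|\Delta_j|\le M\big(|\Delta_k|+|\Pi^u(T^Nz)\Delta_N|\big)+CMN\rho e^{Cm}\max_{k\le j\le N}|\Delta_j| .$$

The last coefficient tends to $0$, so

$$\max_{k\le j\le N}|\Delta_j|\le2M\big(|\Delta_k|+|\Pi^u(T^Nz)\Delta_N|\big). \tag{3.5}$$

For $z'\in\Sigma$, the point $T^kz'$ lies in a fixed $\varepsilon$-cell. The vector $\Pi^u(T^Nz)(T^Nz'-T^Nz)$ lies in the unit ball of a fixed space of dimension $d_u$. Cut the cell and the ball into pieces of diameter at most $\varepsilon/M$. This divides $\Sigma$ into at most $CM^{2d}\varepsilon^{-d_u}$ classes.

By (3.5), two orbits of the same class stay within $4\varepsilon$ of each other on $[k,N]$. Each class thus produces at most $C^{N/m}=e^{o(\ell)}$ words. $\square$

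**Proposition 3.3** *For grid times $k$ we have $i(\omega_k;Y)\preceq Ik+D^+\ell$. Moreover $i(\omega_N;Y)\preceq IN$.*

**Proof.** 1) By (3.1) and (3.2), for all $k$,

$$i(\omega_k;Y)\preceq\log p(Y|X_0)-\log p(Y)\approx IN. \tag{3.6}$$

This proves the second claim.

Fix $t>0$ and put $\theta=1/t$. By (2.7), it suffices to prove the first claim with $D^+$ replaced by $d_u+t(I-\Lambda+\Lambda(\theta))$. This number is at least $It$.

Let $L$ be the largest multiple of $m$ such that $\rho'=\varepsilon e^{\theta L}\le\rho$. Then $L=t\ell+o(\ell)$ and $\log\rho'=o(\ell)$. Put $k'=k+L$. If $k'>N$, the claim follows from (3.6), so we suppose $k'\le N$.

2) Introduce two words, again at grid times only:

$$\omega'=\big([X_j]_{\varepsilon e^{\theta(j-k)}}\big)_{k<j\le k'},\qquad\omega''=\big([X_j]_{\rho'}\big)_{k'\le j\le N}.$$

The first letter of $\omega''$ has $e^{o(\ell)}$ possible values. Lemma 2.3, (3.1) and (3.3) give

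$$-\log p(\omega'|\omega_k)\preceq\Lambda(\theta)L,\qquad-\log p(\omega'')\preceq\Lambda(N-k').$$

Dyadic cells are nested, so both words are functions of $\omega_N$. Lemmas 3.1 and 3.2 give

$$\log p(\omega',\omega''|\omega_k)=\log p(\omega_N|\omega_k)-\log p(\omega_N|\omega_k,\omega',\omega'')\preceq-\Lambda(N-k)+d_u\ell .$$

Adding these three relations, we obtain

$$i(\omega_k,\omega';\,\omega'')\preceq d_u\ell-(\Lambda-\Lambda(\theta))L. \tag{3.7}$$

3) The word $\omega''$ determines points $\hat x_j$ with $|\hat x_j-X_j|\le\rho e^{Cm}=o(1)$ for $k'\le j<N$. Apply (3.1) to the kernel

$$p'(y|\omega'')=p(y_0,\dots,y_{k'-1})\prod_{k'\le j<N}g(\hat x_j,y_j).$$

Using (2.1) and (3.2), we find

$$i(\omega_k,\omega';\,Y\,|\,\omega'')\preceq\log p(Y|X_0)-\log p'(Y|\omega'')\approx Ik'. \tag{3.8}$$

4) We have $i(\omega_k;Y)\preceq i(\omega_k,\omega';\,\omega'',Y)$. By the chain rule, the right side is the sum of the left sides of (3.7) and (3.8). Hence

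$$i(\omega_k;Y)\preceq Ik+d_u\ell+(I-\Lambda+\Lambda(\theta))L,$$

which is the required bound. $\square$

## 4 Enough particles

**Theorem 4.1** *Assume (E), (A), (O) and (P). Let $\gamma>D^+$ and $n\ge\varepsilon^{-\gamma}$, and let $\varepsilon\to0$.*

*(a) If $0\le\eta\le\varepsilon^\beta$ for some $\beta>0$, then $\ell^{-1}\sum_{k\le K\ell}e_k\to0$ for every $K$.*

*(b) If $\eta=\varepsilon^\beta$ with $0<\beta<\gamma-D^+$, then $e_\infty=\lim_ke_k$ exists for each $\varepsilon$, and*

$$\sup_{N'\ge\ell}\frac1{N'}\sum_{k<N'}e_k\to0,\qquad e_\infty\to0 .$$

**Remark:** The proof gives the same averaged statements for the regret. So the particle estimate of the log-likelihood per observation also has a vanishing bias.

**Proof.** Keep the notation of Section 3, and consider an interval $[k_0,k_0+N]$. In case (a) we use only $k_0=0$. Put $\eta_0=1$ if $k_0=0$ and $\eta_0=\eta$ otherwise; this is the probability that a particle at time $k_0$ is fresh. We will show that, uniformly in $k_0$,

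$$\sum_{j=k_0}^{k_0+N-1}R_j\le\log(1/\eta_0)+o(\ell). \tag{4.1}$$

In parts 1) to 4), time is counted from $k_0$. By stationarity, this does not affect the law of $(X_0,Y)$.

1) *Good orbits.* Let $\bar k$ be the last grid time not exceeding $k$. We have

$$\log\frac{p(\omega_{\bar k}|Y)}{p(\omega_0)}=i(\omega_{\bar k};Y)+\log p(\omega_{\bar k}|\omega_0).$$

By Proposition 3.3, Lemmas 3.1 and 2.4, and (3.2), there is a deterministic $b=o(\ell)$ such that $(X_0,Y)$ belongs, with probability tending to $1$, to the following set $\mathcal A$. A pair $(z,y)$ is in $\mathcal A$ if, for all $k\le N$,

$$\log\frac{p(\omega_{\bar k}(z)|y)}{\mu([z]_\varepsilon)}+\sum_{j\text{ grid},\ j\le\bar k,\ j<N}J(T^jz)\le Ik+D^+\ell\,1_{\{k<N\}}+b, \tag{4.2}$$

$$\sum_{j<k}\ \inf_{|x-T^jz|\le\sqrt\varepsilon}\log g(x,y_j)\ge(s+I)k-b. \tag{4.3}$$

Put $\nu_y(dz)=1_{\mathcal A}(z,y)\,P(X_0\in dz\,|\,Y=y)$. The total mass of $\nu_Y$ tends to $1$ in probability.

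2) *A test functional.* Fix $y$. A *lineage* is a path $(x_0,\dots,x_k)$, together with the record of which of its points are fresh. For a grid time $j<N$, let $A_j^z$ be the event of Lemma 2.4 for the block $[j,j+m]$ and the point $T^jz$. Put

$$L_N^z=\frac{1\{x_0\text{ is fresh},\ x_0\in[z]_\varepsilon\}}{\eta_0\,\mu([z]_\varepsilon)}\prod_{j\text{ grid},\ j<N}\frac{1_{A_j^z}}{P(A_j^z|x_j)},$$

with the value $0$ as soon as an indicator vanishes. Let $L_k^z$ be its conditional expectation under the $Q$-chain, given the lineage up to time $k$. Then $L_0^z$ is the first fraction. It has mean $1$ for a particle of time $0$, whatever the earlier history of the algorithm.

Define

$$F_k=\int L_k^z\,\nu_y(dz),\qquad G_k=\prod_{j<k}g(x_j,y_j).$$

The sequence $F_k$ is a martingale of the $Q$-chain.

If $L_k^z>0$, the lineage has the word $\omega_{\bar k}(z)$ and stays within $\sqrt\varepsilon$ of the orbit of $z$. For $(z,y)\in\mathcal A$, Lemma 2.4 and (4.2) give

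$$L_k^z\le\frac{\exp(Ik+D^+\ell\,1_{\{k<N\}}+b)}{\eta_0\,p(\omega_{\bar k}(z)|y)} .$$

The points $z$ with a given word $\omega_{\bar k}$ have $\nu_y$-mass at most $p(\omega_{\bar k}|y)$. Integrating in $z$ and using (4.3), we get for every lineage

$$F_k/G_k\le\eta_0^{-1}\exp\big(-sk+D^+\ell\,1_{\{k<N\}}+2b\big). \tag{4.4}$$

3) *An upper bound for the estimated likelihood.* Put $\hat Z_k=\prod_{0\le j<k}\Psi_j^-g_j$. Given all earlier observations and the particles up to time $j$, the ratio $\Psi_j^-g_j/p_j^\infty$ has mean $1$. So $\hat Z_k/\prod_{0\le j<k}p_j^\infty$ has mean $1$. By Markov's inequality and (3.2), after enlarging $b=o(\ell)$ we have

$$P\big(\hat Z_k\le e^{sk+b}\ \text{ for all }k\le N\big)\to1. \tag{4.5}$$

4) *A lower bound.* Condition on all the observations, and use part 2) with $y=Y$. Let $\boldsymbol\xi_k^i$ be the ancestral lineage of $\xi_k^i$, and put

$$U_{-1}=\nu_Y(S),\qquad U_k=\frac{\hat Z_k}n\sum_{i=1}^n\frac{F_k}{G_k}(\boldsymbol\xi_k^i).$$

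The number $\hat Z_k$ is known at time $k-1$. Given the particles up to that time, $U_k$ is an average of $n$ i.i.d. nonnegative variables. Their mean is $U_{k-1}$. For $k=0$ this was noted in part 2). For $k\ge1$, the mean is

$$\hat Z_k\sum_i\frac{g_{k-1}(\xi^i_{k-1})}{n\,\Psi^-_{k-1}g_{k-1}}\cdot\frac{F_{k-1}(\boldsymbol\xi^i_{k-1})}{G_{k-1}(\boldsymbol\xi^i_{k-1})\,g_{k-1}(\xi^i_{k-1})}=U_{k-1}.$$

On the event $\{\hat Z_k\le e^{sk+b}\}$, these variables are at most $\eta_0^{-1}e^{D^+\ell+3b}$, by (4.4). Since $EU_{k-1}\le1$, the orthogonality of martingale increments gives

$$E\Big(\sum_{k=0}^N(U_k-U_{k-1})\,1_{\{\hat Z_k\le e^{sk+b}\}}\Big)^2\le\frac{(N+1)\,e^{D^+\ell+3b}}{n\eta_0}.$$

The right side tends to $0$ under the assumptions on $n$ and $\eta$. By (4.5), $U_N\ge1/2$ with probability tending to $1$. On that event, (4.4) for $k=N$ gives

$$\log\hat Z_N\ge sN-\log(1/\eta_0)-2b-\log2 .$$

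By (2.1), $N^{-1}\log\hat Z_N$ is bounded in $L^2$. Hence $E\log\hat Z_N\ge sN-\log(1/\eta_0)-o(\ell)$. In view of (2.3), this proves (4.1).

5) *Conclusion.* Statement (a) follows from Lemma 2.1(b) and from (4.1) with $k_0=0$ and $K+1$ in place of $K$.

For (b), fix $\delta>0$ and take $l$ and $C_\delta$ from Lemma 2.1. For $N'\ge\ell$, cover $[0,N'+l)$ by consecutive intervals of length $N$. The first contributes $o(\ell)$ to the regret. There are at most $2N'/(K\ell)$ others, and each contributes at most $(\beta+o(1))\ell$. Thus, uniformly in $N'$,

$$\frac1{N'}\sum_{k<N'}e_k\le\delta+2C_\delta\,l\beta/K+o(1).$$

Let $\varepsilon\to0$, then $K\to\infty$, then $\delta\to0$.

It remains to see that $e_k$ converges for fixed $\varepsilon$. At each step all the particles are fresh with probability $\eta^n>0$, independently of the past and of the data, and the algorithm then restarts. The time elapsed since the last restart converges in total variation to a geometric variable.

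Given that this time is $j$, the measure $\Psi_k$ is a fixed randomized function of $Y_{k-j},\dots,Y_k$. After shifting time $k$ to $0$, the measure $\pi_k$ converges a.s. to the law of $X_0$ given $(Y_i)_{i\le0}$. Hence $e_k$ converges, and its limit is that of its averages. $\square$

## 5 Too few particles

Assumption (P) is not needed in this section.

**Theorem 5.1** *Assume (E), (A) and (O). Let $0\le\gamma<D^-$ and $\beta>0$. There are $t,c>0$ such that, for all small $\varepsilon$, all $n\le\varepsilon^{-\gamma}$ and all $0\le\eta\le\varepsilon^\beta$,*

$$\inf_{k\ge0}\ \frac1L\sum_{j=k}^{k+L-1}e_j\ge c,\qquad\text{where }L=\lceil t\ell\,\rceil .$$

**Proof.** By (2.7), we can choose $\theta,t,\delta>0$ with $\theta t<1$ and $t(I-\Lambda(\theta)-6\delta)>\gamma$. Then

$$n\le e^{L(I-\Lambda(\theta)-6\delta)}. \tag{5.1}$$

By (2.8), we can fix $m$, now independent of $\varepsilon$, such that $\Phi=\Phi_{m,\theta}+\log C_0$ satisfies $\mu\Phi\le m(\Lambda(\theta)+\delta)$. The function $\Phi$ is continuous and nonnegative.

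Fix $k$, and put $Y=(Y_k,\dots,Y_{k+L-1})$. We construct a set which is likely to contain $Y$, but which has exponentially small probability under $P^L_{\Psi_k^-}$.

Call a path $(x_0,\dots,x_{L-1})$ of the $Q$-chain *regular* if $x_0\in B$ and all its steps are quiet diffusion steps. Call it *slow* if, in addition,

$$\frac1L\sum_{j<L}\Phi(x_j)\le m(\Lambda(\theta)+2\delta).$$

Its *output* is the vector $(h(x_j)+\zeta_j)_{j<L}$.

1) *Regular paths which are not slow give the wrong statistics.* The probability measures $\nu$ on $B$ with $\nu\Phi\ge m(\Lambda(\theta)+2\delta)$ form a compact set which does not contain $\mu$. By (2.6), there are $\tau>0$ and finitely many bounded Lipschitz functions $F_i$, of a common number $l$ of variables, such that $\max_i|\nu\bar F_i-\mu\bar F_i|\ge4\tau$ on this set. Put

$$A'=\Big\{y:\ \Big|\frac1L\sum_{j\le L-l}F_i(y_j,\dots,y_{j+l-1})-\mu\bar F_i\Big|\le\tau\ \text{ for all }i\Big\}.$$

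By the ergodic theorem, $P(Y\in A')\to1$.

Fix a regular path. The averages defining $A'$, evaluated at its output, have means $L^{-1}\sum_j\bar F_i(x_j)+o(1)$. They are Lipschitz functions of the Gaussian noise, with constant $C/\sqrt L$. By Gaussian concentration, if the path is not slow, its output lies in $A'$ with probability at most $2e^{-cL}$.

2) *There are few slow paths.* For a slow path there is a residue $j_0\in\{0,\dots,m-1\}$ such that

$$\sum_{j<L,\ j\equiv j_0\ (\mathrm{mod}\ m)}\Phi(x_j)\le L(\Lambda(\theta)+2\delta).$$

Record $j_0$, the $\varepsilon$-cell of $x_0$, and the cells $[x_j]_{r_j}$ for $j\equiv j_0$, where $r_j=\varepsilon\ell^2e^{\theta j}$. We have $|x_{j+m}-T^mx_j|\le r_j$, and $\max_{j\le L}r_j\to0$ because $\theta t<1$. So Lemma 2.3 applies.

Given $j_0$ and the $\varepsilon$-cell of $x_0$, the first of these cells has a bounded number of possible values. The sequence of the later ones has probability at least $e^{-L(\Lambda(\theta)+2\delta)}$ under the kernels $\kappa$. By (5.1), the slow paths issued from the $n$ particles of time $k$ therefore give at most $e^{L(I-3\delta)}$ records.

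Two paths with the same record are within $o(1)$ of each other at all times. Choose one path for each record. Let $A''$ be the union of the Euclidean balls of radius $\sqrt{qL}\,e^{\delta/q}$ about the corresponding vectors $(h(x_j))_{j<L}$. This set depends only on the $\varepsilon$-cells of the particles.

The output of a slow path issued from a particle falls outside $A''$ with probability at most $e^{-cL}$. The formula for the volume of a ball gives

$$\mathrm{Leb}(A'')\le(2\pi e)^{qL/2}\,e^{L(I-2\delta)}. \tag{5.2}$$

3) *The data avoid $A''$.* Condition on $(Y_j)_{j<k}$ and on the particles up to time $k$. Then $Y$ has a Lebesgue density $f$, with

$$\log f(Y)=\sum_{j=k}^{k+L-1}\Big(\log p_j^\infty-\tfrac12|Y_j|^2-\tfrac q2\log2\pi\Big).$$

By (2.4), each term has mean $-I-\frac q2\log(2\pi e)$. By the ergodic theorem, $f(Y)\le(2\pi e)^{-qL/2}e^{-L(I-\delta)}$ with probability tending to $1$. With (5.2), this gives $P(Y\in A'')\le o(1)+e^{-\delta L}$.

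4) *Conclusion.* Put $A=A'\setminus A''$, so that $P(Y\in A)\to1$. By (2.2), the averaged probability that a chain started from $\Psi_k^-$ is not regular is at most $Ce^{-1/\varepsilon}+L\varepsilon^\beta+CLe^{-c\ell^2}$. With parts 1) and 2), this gives $E\,P^L_{\Psi_k^-}(A)\le e^{-cL}$.

Apply the data processing inequality to (2.5), jointly in the past and in the next $L$ observations. We obtain

$$\sum_{j=k}^{k+L-1}R_j\ge cL\,P(Y\in A)-\log2 .$$

All these estimates are uniform in $k$. Lemma 2.1(a) and Jensen's inequality now give the result. $\square$

## 6 Comments

**6-1)** The theorems can be read as a rule for choosing the noise when $n$ is given. With one positive exponent, the critical noise level is $n^{-\lambda/I}$. More precise observations increase $I$, and so require more artificial noise or more particles.

The number $I$ need not be known, since $\varepsilon=n^{-1/\gamma}$ is admissible for every $\gamma>d_u$. The rule of [12] takes the noise proportional to $n^{-1/d}$. Under (P) we have $d_u<d$, so this scaling is always admissible, although it is much larger than necessary when $d_u$ is small compared with $d$.

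**6-2)** For $\eta=0$, the positive result covers every multiple of $\log(1/\varepsilon)$, which is the time scale on which failure occurs. The infinite horizon uses a polynomially small fraction of fresh particles. Our assumptions allow other attractors, in which the whole cloud may be trapped after a rare sequence of observations, and the fresh particles provide the way back. We do not know whether they can be dispensed with at the same exponent, even on a mixing hyperbolic attractor.

Theorem 5.1 says nothing about a fraction $\eta$ which decays more slowly than every power of $\varepsilon$.

**6-3)** When the positive exponents are not all equal and $0<I<\Lambda$, we have $D^-<D^+$, and the range between them is left open. The difference is at most $\min(I,\Lambda-I)\,(1/\lambda_{d_u}-1/\lambda_1)$. We expect the answer in this range to depend on which unstable directions the observations resolve, and not only on $I$.

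Finally, Theorem 4.1 gives no rate of convergence, because ergodicity and (O) are used without any modulus.
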